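# Sharp Error Bounds for Multistep Projected Equations from One-Step Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight error bound of Yu and Bertsekas for a projected linear equation can be estimated by simulation for one-step methods, but their procedures do not readily extend to multistep methods. We ask how much the one-step bound reveals about all the multistep bounds of the same problem. We prove an inequality that transfers it to them, with or without contraction. For discounted Markov chains we find the best constant for every multistep method: it is the Schur multiplier norm of an explicit kernel. With discount factor $\alpha$, the largest of these constants is $\max\{1,2\alpha/(1-\alpha)\}$. For reversible chains with nonnegative eigenvalues we find the best constant between any two methods. On such chains, with $k$ features, the largest loss relative to the one-step method is asymptotic to $\pi^{-1}\ln\min\{k,\ln\frac1{1-\alpha}\}$.

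## 1 Introduction

Let $x^*$ solve $x=Ax+b$ in $\mathbb R^n$, and let $\Pi$ be the orthogonal projection, in a weighted Euclidean norm $\|\cdot\|_\xi$, on a subspace $S$ of dimension $k$. For a probability distribution $p=(p_1,p_2,\dots)$ put

$$g(z)=\sum_{m\ge1}p_mz^m,\qquad q(z)=\frac{1-g(z)}{1-z}.$$

We compare the one-step and multistep projected equations

$$x=\Pi(Ax+b),\qquad x=\Pi\big(g(A)x+q(A)b\big).\tag{1}$$

In Markov decision processes (MDP), the first is the equation of TD(0). The second includes TD($\lambda$), where $p_m=(1-\lambda)\lambda^{m-1}$, and the $m$-step method, where $p_m=1$.

For a square matrix $L$ define

$$\kappa(L)=\max\{\|\Pi y\|_\xi:\ \Pi Ly=0,\ \|y\|_\xi\le1\},$$

and write $\kappa_0=\kappa(I-A)$ and $\kappa_p=\kappa(I-g(A))$. If $\bar x_p$ solves the multistep equation, its error $y=x^*-\bar x_p$ satisfies $\Pi(I-g(A))y=0$. For $\kappa_p<1$ the Pythagorean theorem therefore gives

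$$\|x^*-\bar x_p\|_\xi\le\frac1{\sqrt{1-\kappa_p^2}}\,\|x^*-\Pi x^*\|_\xi .\tag{2}$$

Equality holds when $x^*$ is a maximizer in the definition of $\kappa_p$. Thus the factor in (2) is the exact amplification ratio, in the worst case over $b$.

This factor was found by Yu and Bertsekas [13, 14], who expressed it through three $k\times k$ matrices. They gave simulation procedures for these matrices in the one-step case, and noted the difficulty of extending them when $A$ is replaced by a power series. We ask whether such an extension can be avoided. *Does $\kappa_0$ control $\kappa_p$ on every problem, and with what constant?*

Earlier bounds treat each equation separately. The contraction analysis originating with Tsitsiklis and Van Roy [12] gives $\kappa_p\le g(\alpha)$ when $\|A\|_\xi\le\alpha<1$; general weights are studied in [4, 5]. Scherrer [11] interpreted the exact factor as the norm of an oblique projection, and Yu, Mahmood and Sutton [15] applied this view to generalized Bellman equations. Their formulas require the multistep matrix itself. Mou, Pananjady and Wainwright [9] and Amortila, Jiang and Szepesvári [2] determined optimal approximation factors in particular observation models. To our knowledge, the best constant relating the exact factors of two methods on the same problem has not been determined.

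Our approach is to represent $A$ on $S$ by a $k\times k$ matrix of controlled norm whose relative residual is exactly $\kappa_0$. This construction is the main new step. It lets us use the known connection between commutator estimates and Schur multipliers, developed by Birman and Solomyak, Johnson and Williams, Peller, and Kissin and Shulman, and surveyed in [1]. A related comparison for the variance of an operator at a single vector is due to Magajna [8].

Section 2 states and proves the main theorems. Section 3 evaluates the constants for MDP and illustrates the non-contraction case.

## 2 Main Results

The *Schur multiplier norm* of a function $K$ on $X\times Y$ is

$$\|K\|_{X\times Y}=\sup\big\|[K(w_i,z_j)E_{ij}]\big\|,$$

where the supremum is over finite lists $w_i\in X$, $z_j\in Y$ and complex matrices $E$ of spectral norm at most 1. Let $\mathbb D_r=\{z\in\mathbb C:|z|\le r\}$, and define

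$$K_p(w,z)=\frac{g(w)-g(z)}{(w-z)\,q(w)}=\frac1{q(w)}\sum_{i,j\ge0}p_{i+j+1}w^iz^j .$$

With $f=1-g$, this kernel satisfies

$$1-\frac{f(z)}{f(w)}=K_p(w,z)\Big(1-\frac{1-z}{1-w}\Big).\tag{3}$$

**Theorem 1.** *Let $\|A\|_\xi\le\rho$ and let $I-\Pi A$ be invertible. Then $\kappa_0<1$ and $\kappa_0\le\rho$. Put*

$$r=\sqrt{\frac{\rho^2-\kappa_0^2}{1-\kappa_0^2}}.$$

*Suppose that $g$ has radius of convergence greater than $\max\{r,\rho\}$ and that $q$ has no zero in $\mathbb D_r$. Then*

$$\kappa_p\le\|K_p\|_{\mathbb D_r\times\mathbb D_\rho}\,\kappa_0 .\tag{4}$$

*If $\rho<1$, then $r\le\rho$ and both hypotheses hold for every $p$.*

By a *discounted problem* we mean $A=\alpha P$ with an arbitrary subspace $S$, where $0<\alpha<1$, $P$ is an irreducible stochastic matrix, and $\xi$ is its invariant distribution. Then $\|A\|_\xi=\alpha$ [12]. We call the problem *positive* if $P$ is reversible and has nonnegative eigenvalues, as every lazy reversible chain does.

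**Theorem 2.** *Fix $\alpha\in(0,1)$.*

*(a) For every $p$, the smallest $C$ such that $\kappa_p\le C\kappa_0$ on all discounted problems is*

$$C_p(\alpha)=\|K_p\|_{\mathbb D_\alpha\times\mathbb D_\alpha}.$$

*(b) For any two distributions $p$ and $\tilde p$, the smallest $C$ such that $\kappa_{\tilde p}\le C\kappa_p$ on all positive problems is*

$$\|K_{\tilde p}/K_p\|_{(0,\alpha]\times(0,\alpha]}.$$

*An infinite value means that no such constant exists.*

The upper bounds come from a matrix version of (3), in which $z$ is replaced by $A$ and $w$ by a $k\times k$ matrix. The lower bounds come from small perturbations of invariant subspaces. Theorem 2 thus says that no subspace is worse than these, however far it is from being invariant.

### 2.1 Proofs of the Theorems

After rescaling coordinates, we may assume that the norm is the standard Euclidean norm. We allow complex matrices, and a prime on a matrix denotes its conjugate transpose. Let the columns of $J$ and $J_\perp$ be orthonormal bases of $S$ and $S^\perp$. Write $L_1=J'LJ$ and $L_2=J'LJ_\perp$.

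**Lemma 1.** *(a) For every $k\times k$ matrix $Z$, we have $\kappa(L)\le\|J'-ZJ'L\|$.*

*(b) We have $\kappa(L)<1$ if and only if $L_1$ is invertible. In that case*

$$\frac1{1-\kappa(L)^2}=1+\|L_1^{-1}L_2\|^2 .$$

*Proof.* If $J'Ly=0$, then $J'y=(J'-ZJ'L)y$, which gives (a). Next, $\kappa(L)=1$ exactly when the null space of $J'L$ contains a nonzero vector of $S$, that is, when $L_1$ is singular. Otherwise this null space consists of the vectors $J_\perp v-JL_1^{-1}L_2v$, and the formula follows. $\square$

In particular, $\kappa_0<1$ is equivalent to invertibility of $I-\Pi A$, and the choice $Z=I$ gives $\kappa_0\le\|A\|$.

**Lemma 2.** *Let $V$ be square, $r\ge0$ and $D\succeq0$, with $VV'\preceq r^2I+D$. Then there is a matrix $W$ with*

$$\|W\|\le r,\qquad (V-W)(V-W)'\preceq D.$$

*If $V$ is Hermitian, $W$ can be chosen Hermitian.*

*Proof.* For $r=0$ take $W=0$. For $r>0$ take $W=r^2(r^2I+D)^{-1}V$. Then

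$$WW'\preceq r^4(r^2I+D)^{-1}\preceq r^2I,\qquad (V-W)(V-W)'\preceq D^2(r^2I+D)^{-1}\preceq D.$$

For Hermitian $V$ we use Krein's theorem [7]: a bounded symmetric operator from a subspace of a Hilbert space into that space has a self-adjoint extension of the same norm. Put

$$N=\begin{bmatrix}V\\ (r^2I+D-V^2)^{1/2}\end{bmatrix},\qquad \iota=\begin{bmatrix}I\\0\end{bmatrix}.$$

We have $N'N=r^2I+D$ and $\iota'N=N'\iota=V$. Hence the map $Nv\mapsto\iota v$ is well defined and symmetric, with norm at most $1/r$. Extend it to a Hermitian $H$ with $\|H\|\le1/r$, and set $W=r^2\iota'H\iota$. Then $\|W\|\le r$ and $V-W=\iota'(N-r^2H\iota)$. Since $N'H\iota=I$,

$$(V-W)^2\preceq(N-r^2H\iota)'(N-r^2H\iota)=D-r^2I+r^4\iota'H^2\iota\preceq D.\qquad\square$$

The next lemma supplies the low dimensional representation of $A$. The obvious candidate $W=J'AJ$ would give $\kappa_0/\sqrt{1-\kappa_0^2}$ in (5), which is not enough for Theorem 2.

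**Lemma 3.** *Let $\|A\|\le\rho$ and $\kappa_0<1$, and define $r$ as in Theorem 1. There is a $k\times k$ matrix $W$ such that $\|W\|\le r$, $I-W$ is invertible, and*

$$\big\|J'-(I-W)^{-1}J'(I-A)\big\|=\kappa_0.\tag{5}$$

*If $A$ is Hermitian, $W$ can be chosen Hermitian.*

*Proof.* Let $L=I-A$, $\mu=1/(1-\kappa_0^2)$ and $Q=J'LL'J=L_1L_1'+L_2L_2'$. Put

$$V=I-\mu L_1,\qquad D=\mu^2L_1L_1'-\mu Q.$$

Lemma 1(b) gives $L_2L_2'\preceq(\mu-1)L_1L_1'$, so $D\succeq0$. From $J'AA'J=I-L_1-L_1'+Q$ and $r^2=1-\mu+\mu\rho^2$ we obtain

$$VV'=(1-\mu)I+\mu J'AA'J+D\preceq r^2I+D.$$

Take $W$ from Lemma 2, and let $Y=I-W$ and $\Delta=YJ'-J'L$. Since $V-W=Y-\mu L_1$,

$$\begin{aligned}\Delta\Delta'&=YY'-YL_1'-L_1Y'+Q\\&=\kappa_0^2\,YY'+\mu^{-1}\big((V-W)(V-W)'-D\big)\preceq\kappa_0^2\,YY'.\end{aligned}$$

If $Y'v=0$, then $\Delta'v=0$, so $L_1'v=0$ and $v=0$. Thus $Y$ is invertible and $\|Y^{-1}\Delta\|\le\kappa_0$. Lemma 1(a) gives the reverse inequality. $\square$

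The following estimate is standard (see [1]). We include a finite dimensional proof.

**Lemma 4.** *Let $K(w,z)=\sum c_{ij}w^iz^j$ with $\sum|c_{ij}|r^i\rho^j<\infty$. If $\|W\|\le r$ and $\|A\|\le\rho$, then for every $E$,*

$$\Big\|\sum c_{ij}W^iEA^j\Big\|\le\|K\|_{\partial\mathbb D_r\times\partial\mathbb D_\rho}\|E\|.$$

*Consequently, $K$ has the same multiplier norm on the discs as on their boundary circles.*

*Proof.* A tail of the series changes either side by at most $\|E\|$ times the corresponding tail of $\sum|c_{ij}|r^i\rho^j$. So we may assume that $K$ is a polynomial, of degree $d$ say. By Egerváry's theorem [6], every matrix $T$ with $\|T\|\le1$ satisfies $T^i=\iota'U^i\iota$ for $0\le i\le d$, for some unitary matrix $U$ and isometry $\iota$. Write $W=rT_1$ and $A=\rho T_2$, and apply this to $T_1$ and $T_2$. The sum becomes

$$\iota_1'\Big(\sum c_{ij}(rU_1)^i(\iota_1E\iota_2')(\rho U_2)^j\Big)\iota_2.$$

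In orthonormal eigenbases of $U_1$ and $U_2$, the middle factor is the entrywise product of $\iota_1E\iota_2'$ with values of $K$ on the circles. This proves the inequality. Taking $W$ and $A$ diagonal gives the last claim. $\square$

**Proof of Theorem 1.** Take $W$ from Lemma 3, and let $E$ be the matrix in (5). Then $J'A-WJ'=(I-W)E$, and telescoping gives

$$J'A^m-W^mJ'=(I-W)\sum_{i+j=m-1}W^iEA^j.$$

The matrix $f(W)=(I-W)q(W)$ is invertible. Summing with the weights $p_m$, we get

$$J'-f(W)^{-1}J'f(A)=q(W)^{-1}\sum_{i,j\ge0}p_{i+j+1}W^iEA^j.$$

The left side has norm at least $\kappa_p$ by Lemma 1(a). Lemma 4, applied to the right side, yields (4). If $\rho<1$, then $r^2=1-\mu(1-\rho^2)\le\rho^2$ and $|g|<1$ on $\mathbb D_\rho$, which proves the last assertion. $\square$

The lower bounds rest on one construction.

**Lemma 5.** *Let $w_1,\dots,w_N,z_1,\dots,z_N$ either all be $\alpha$ times roots of unity, or all lie in $[0,\alpha]$. For an $N\times N$ matrix $X$ put*

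$$X_p=\big[X_{ij}\big(1-f(z_j)/f(w_i)\big)\big],$$

*and define $X_{\tilde p}$ likewise. If $X_p\ne0$, then $\|X_{\tilde p}\|/\|X_p\|$ is a limit of ratios $\kappa_{\tilde p}/\kappa_p$ of discounted problems with $k\le2N$. In the second case these problems are positive, and if $X$ is also real one can take $k=N$ and $n=4N$.*

*Proof.* Form a block diagonal matrix $P_0$ with one block for each of the $2N$ points, having that point divided by $\alpha$ as an eigenvalue. In the first case use cyclic permutation matrices. In the second use symmetric stochastic $2\times2$ matrices with the prescribed second eigenvalue. Then $P_0$ is normal and doubly stochastic.

In an orthonormal eigenbasis, $A=\alpha P_0$ has the form $\operatorname{diag}(\mathsf w,\mathsf z,\ast)$, where $\mathsf w=\operatorname{diag}(w_i)$ and $\mathsf z=\operatorname{diag}(z_j)$. Let $S$ be the range of $[\,I\ \ \epsilon X\ \ 0\,]'$. For $y=(y_1,y_2,y_3)$, the equation $\Pi f(A)y=0$ says that $y_1=-\epsilon f(\mathsf w)^{-1}Xf(\mathsf z)y_2$. For such $y$,

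$$\|\Pi y\|=\epsilon\,\big\|(I+\epsilon^2XX')^{-1/2}X_py_2\big\|.$$

Hence $\kappa_p=\epsilon\|X_p\|+o(\epsilon)$ as $\epsilon\downarrow0$, and similarly for $\tilde p$.

If $S$ is complex, identify $\mathbb C^n$ with $\mathbb R^{2n}$. This replaces $P_0$ by $P_0\oplus P_0$, doubles the dimension of $S$, and preserves both values of $\kappa$. Finally, replace $P_0$ by $(1-\delta)P_0+\delta P_1$, where $P_1$ is the stochastic matrix with all entries equal. The new chain is irreducible with uniform $\xi$, and in the second case its matrix is symmetric positive semidefinite. By Lemma 1(b), both values of $\kappa$ are continuous as $\delta\downarrow0$. $\square$

**Proof of Theorem 2.** For the lower bounds, choose points as in Lemma 5 with $w_i\ne z_j$ for all $i,j$. In (a) the reference method has $f(z)=1-z$, and in (b) its function $f$ is strictly decreasing on $[0,\alpha]$. In both cases the factors $1-f(z_j)/f(w_i)$ are nonzero. So the matrix in the denominator of Lemma 5 can be any prescribed $E$. By (3), the matrix in the numerator is then the entrywise product of $E$ with the kernel in the theorem. The kernels are continuous, and the admissible lists are dense on the circle and in the interval, respectively. Together with the last claim of Lemma 4, this proves both lower bounds.

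The upper bound in (a) follows from Theorem 1. For (b), we may assume by continuity that the Hermitian matrix $A$ has its spectrum in $[\epsilon,\alpha]$, with $\epsilon>0$. Write

$$f([\epsilon,\alpha])=[c(1-\rho),c(1+\rho)],\qquad c>0,\ \ 0\le\rho<1.$$

Apply Lemma 3 to $I-f(A)/c$, noting that $\kappa(f(A)/c)=\kappa_p\le\rho$. We obtain a Hermitian $W_0$ with $\|W_0\|\le\rho$. Hence $c(I-W_0)=f(W)$ for a Hermitian $W$ with spectrum in $[\epsilon,\alpha]$, and

$$E=J'-f(W)^{-1}J'f(A)\quad\text{satisfies}\quad\|E\|=\kappa_p.$$

Define $\tilde E$ by the same formula with $\tilde f=1-\tilde g$. By Lemma 1(a), $\kappa_{\tilde p}\le\|\tilde E\|$. In eigenbases of $W$ and $A$, with eigenvalues $w_i$ and $z_j$, Eq. (3) gives

$$\tilde E_{ij}=\frac{K_{\tilde p}(w_i,z_j)}{K_p(w_i,z_j)}\,E_{ij},\qquad i\le k,\ j\le n.\tag{6}$$

This proves the upper bound. $\square$

### 2.2 Comparison with Earlier Bounds

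Take $\rho=\alpha<1$. At the largest possible value $\kappa_0=\alpha$, we have $r=0$ and $K_p(0,z)=g(z)/z$. Then (4) is the contraction bound $\kappa_p\le g(\alpha)$. At the other extreme, (4) tends to zero with $\kappa_0$, whereas the contraction bound does not change.

The factor of [9] uses the norm of $g(A)$ and its compression to $S$, and it need not detect a small $\kappa_0$ either. Consider a positive problem in which $S$ is spanned by an eigenvector of $A$ whose eigenvalue $z$ satisfies $g(z)=g(\alpha)^2$. Their bound on the squared amplification ratio is

$$1+\frac{g(\alpha)^2-g(z)^2}{(1-g(z))^2}=\frac1{1-g(\alpha)^2},$$

while (4) gives the correct value 1. The gain comes from the matrix $R$ below, which their factor does not use. On a given problem one should take the smallest of the available bounds.

A cruder transfer follows from the elementary estimate $\|\Pi A^m(I-\Pi)\|\le m\alpha^{m-1}\|\Pi A(I-\Pi)\|$. It compares the quantities $\|L_1^{-1}L_2\|$ of the two methods with the constant $(1+\alpha)g'(\alpha)/(1-g(\alpha))$. For every fixed $p$ of finite mean, this constant is of order $1/(1-\alpha)$. We show in Section 3 that $C_p(\alpha)$ stays bounded unless $p$ is periodic.

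### 2.3 Computing the Bounds

Let the columns of $\Phi$ be a basis of $S$, and let $\Xi=\operatorname{diag}(\xi)$. The one-step matrices of [13] are

$$B=\Phi'\Xi\Phi,\qquad M=\Phi'\Xi A\Phi,\qquad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi.$$

By Lemma 1(b), $1/(1-\kappa_0^2)$ is the spectral radius of

$$B(B-M)^{-1}(B-M-M'+R)(B-M')^{-1}.$$

This is the number $1+\sigma(G_2)$ of [13, Theorem 2]. It needs to be estimated only once, since $C_p(\alpha)$ depends on neither the chain nor the subspace.

To evaluate the constants we use three standard properties of the multiplier norm [1, 10].

- **(M1)** It is a submultiplicative norm that dominates the supremum norm. The two agree on products $a(w)b(z)$.
- **(M2)** Suppose a kernel vanishes outside a family of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Then its norm is the supremum of its norms on those rectangles.
- **(M3)** Repeating rows or columns does not change it.

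Setting $z=w$ in $K_p$, and applying (M1) to each term of its series, gives

$$\max_{|w|=\alpha}\frac{|g'(w)|}{|q(w)|}\ \le\ C_p(\alpha)\ \le\ \max_{|w|=\alpha}\frac{g'(\alpha)}{|q(w)|}.\tag{7}$$

## 3 Applications

### 3.1 Policy Evaluation in MDP

**Discounted Problems.** We begin with the commonly used methods.

**Proposition 1.** *(a) For TD($\lambda$), $C_p(\alpha)=(1-\lambda)/(1-\lambda\alpha)$.*

*(b) For the $m$-step method,*

$$C_p(\alpha)=m\alpha^{m-1}\max_{|w|=\alpha}\frac{|1-w|}{|1-w^m|}.$$

*For even $m$ this equals $m\alpha^{m-1}(1+\alpha)/(1-\alpha^m)$.*

*(c) Let $p$ have finite mean, and let $d$ be the greatest common divisor of its support. As $\alpha\uparrow1$, $C_p(\alpha)$ is bounded if $d=1$, and is of exact order $1/(1-\alpha)$ if $d>1$.*

*Proof.* In (a), $K_p(w,z)=(1-\lambda)/(1-\lambda z)$, so (M1) applies. In (b), the two sides of (7) agree, and for even $m$ the maximum is at $w=-\alpha$.

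In (c), $q$ is continuous on $\mathbb D_1$ and $q(1)=g'(1)\in[1,\infty)$. Its zeros in $\mathbb D_1$ are the points $w\ne1$ with $w^d=1$. So for $d=1$ the upper bound in (7) stays bounded. For $d>1$, taking $w=\alpha e^{2\pi i/d}$ gives

$$\frac{|1-w|\,g'(\alpha)}{1-g(\alpha)}\le C_p(\alpha)\le\frac{2g'(\alpha)}{1-g(\alpha)},$$

and $g'(\alpha)/(1-g(\alpha))\sim1/(1-\alpha)$. $\square$

Thus taking more steps can make $\kappa$ much larger, even though it reduces the contraction modulus. The extreme case can be identified exactly.

**Proposition 2.** *For every $\alpha\in(0,1)$,*

$$\max_pC_p(\alpha)=\max\Big\{1,\frac{2\alpha}{1-\alpha}\Big\}.$$

*In particular, $\kappa_p\le\kappa_0$ holds for all methods and all discounted problems if and only if $\alpha\le1/3$.*

*Proof.* Call the right side $\Gamma$. It is attained by the one-step or the two-step method. Let $q_m(w)=1+\dots+w^{m-1}$, so that $q=\sum p_mq_m$. By (7), it suffices to find, for each $w$ with $|w|=\alpha$, a number $\omega$ of modulus 1 such that

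$$\operatorname{Re}\big(\omega q_m(w)\big)\ge m\alpha^{m-1}/\Gamma\qquad\text{for all }m\ge1.\tag{8}$$

If $\alpha\le3/8$, take $\omega=1$. The cases $m=1,2$ follow from the definition of $\Gamma$. For $m\ge3$, the left side is at least $1-\alpha/(1-\alpha)\ge2/5$. The right side is at most $3\alpha^2/\Gamma\le\frac32\alpha(1-\alpha)\le3/8$.

If $\alpha>3/8$, take $\omega=(1-w)/|1-w|$. For $m=1$ we have $\operatorname{Re}\omega\ge\sqrt{1-\alpha^2}\ge(1-\alpha)/(2\alpha)$, because $4\alpha^2(1+\alpha)\ge1-\alpha$. For $m\ge2$,

$$\frac{\operatorname{Re}(\omega q_m(w))}{m\alpha^{m-1}}\ge\frac{1-\alpha^m}{(1+\alpha)m\alpha^{m-1}}=\frac{1-\alpha}{1+\alpha}\cdot\frac1m\sum_{j=0}^{m-1}\alpha^{-j}\ge\frac{1-\alpha}{2\alpha},$$

since the average increases with $m$. This proves (8). $\square$

**Positive Problems.** Here the possible loss is far smaller, but it is still unbounded. Let $\Lambda(k,\alpha)$ be the smallest $C$ such that $\kappa_p\le C\kappa_0$ for all $p$ and all positive problems with discount factor $\alpha$ and $\dim S\le k$.

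**Proposition 3.** *Let $\eta=\ln\frac1{1-\alpha}$. As $\min\{k,\eta\}\to\infty$,*

$$\Lambda(k,\alpha)=\Big(\frac1\pi+o(1)\Big)\ln\min\{k,\eta\}.$$

*Proof.* Let $\tau_N$ be the multiplier norm of the $N\times N$ triangular matrix of ones. Angelos, Cowen and Narayan [3] proved that $\tau_N/\ln N\to1/\pi$. We show that $K_p$ is within bounded distance of such a triangular pattern. Write $K\approx\tilde K$ if the multiplier norm of $K-\tilde K$ is bounded by an absolute constant.

Use the variables $y=1-w$ and $x=1-z$ in $[1-\alpha,1]$. The function $\psi(x)=1-g(1-x)$ is increasing and concave on $[0,1]$, with $\psi(0)=0$. So the three functions

$$\ell(x)=\ln x,\qquad c_1(x)=\ln\psi(x),\qquad c_2(x)=\ln\big(x/\psi(x)\big)$$

are nondecreasing. Put $u_i=c_i(y)-c_i(x)$ and $u=u_1+u_2=\ln(y/x)$. Then $|u|=|u_1|+|u_2|$, and (3) gives

$$K_p=\frac{1-e^{-u_1}}{1-e^{-u}}\qquad(x\ne y).$$

For a real function $c$, let $I_c^j$ be the indicator of $\lfloor c(y)\rfloor-\lfloor c(x)\rfloor=j$, and let $T_c=\sum_{j\ge1}I_c^j$. By (M2), each $I_c^j$ has norm at most 1.

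*Step 1: near the diagonal.* For $|j|\le1$, each rectangle of $I_\ell^j$ lies in a square $[x_0,e^2x_0]^2$ with $0<x_0\le1$. On that rectangle the double series in the definition of $K_p$ has norm at most

$$g'(1-x_0)=\psi'(x_0)\le\psi(x_0)/x_0.$$

Also $1/q(w)=y/\psi(y)\le e^2x_0/\psi(x_0)$. Hence $I_\ell^jK_p$ has norm at most $e^2$.

*Step 2: away from the diagonal.* The kernels $h_i=1-e^{-|u_i|}$ have norm at most 2 by (M1), because $e^{-|t|}$ is the Fourier transform of a probability density. For $j\ne0$, the function $e^{-|u|}$ is a product on each rectangle of $I_\ell^j$, and is at most $e^{1-|j|}$ there. Thus

$$\Theta=\sum_{|j|\ge2}I_\ell^j\sum_{m\ge1}e^{-m|u|}\approx0.$$

On the support of $I_\ell^j$ we have $K_p=h_1(1+\Theta)$ if $j\ge2$, and $K_p=1-h_2(1+\Theta)$ if $j\le-2$. With Step 1, this gives

$$K_p\approx T_\ell h_1+(1-T_\ell)(1-h_2)\approx T_\ell h_1+T_\ell h_2-T_\ell.\tag{9}$$

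*Step 3: reduction to zeros and ones.* Let $\theta(t)=\max\{1-e^{-t},0\}$. Splitting $\theta(u_i)$ in two ways, we have

$$T_\ell h_i+I_\ell^0\,\theta(u_i)=\theta(u_i)=T_{c_i}-T_{c_i}e^{-u_i}+I_{c_i}^0\,\theta(u_i).$$

On the supports of $I_\ell^0$ and $I_{c_i}^0$ we have $|u_i|<1$. On $[-1,1]$, $\theta$ agrees with a fixed periodic Lipschitz function, whose Fourier series converges absolutely. So the two terms containing $I^0$ have bounded norm by (M1). The term $T_{c_i}e^{-u_i}$ has norm at most $\sum_{j\ge1}e^{1-j}$. Therefore $T_\ell h_i\approx T_{c_i}$.

Now let $\nu=\lfloor c_1\rfloor+\lfloor c_2\rfloor=\lfloor\ell\rfloor-\delta$, where $\delta$ takes the values 0 and 1. Monotonicity gives $T_\nu=\max\{T_{c_1},T_{c_2}\}$. Moreover,

$$T_\nu-T_\ell=I_\ell^0\,(1-\delta(y))\,\delta(x)-I_\ell^1\,\delta(y)\,(1-\delta(x))\approx0.$$

Substituting in (9), we obtain

$$K_p\approx T_{c_1}+T_{c_2}-\max\{T_{c_1},T_{c_2}\}=T_{c_1}T_{c_2}.\tag{10}$$

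*Step 4: counting.* Each row of $T_{c_1}T_{c_2}$ is the indicator of an initial segment of the $x$-axis. It is constant on the level sets of $\nu$, of which there are at most $\eta+3$. Take a submatrix with at most $k$ rows, and delete its zero and repeated rows and columns. After reordering, what remains is a triangular matrix of ones of order at most $\min\{k,\eta+3\}$. By (6), (10) and (M3),

$$\Lambda(k,\alpha)\le\tau_{\min\{k,\lceil\eta\rceil+3\}}+O(1).$$

For the lower bound take $g(z)=1-\sqrt{1-z}$, whose coefficients form a probability distribution. Then $c_1=c_2=\ell/2$. Let $N=\lfloor\min\{k,\eta-2\}/2\rfloor$, and choose $y_i=e^{1-2i}$ and $x_j=e^{-2j-2}$ for $1\le i,j\le N$. At these points $T_{c_1}T_{c_2}$ equals 1 exactly when $i\le j$. Lemma 5 and (10) give $\Lambda(k,\alpha)\ge\tau_N-O(1)$. $\square$

**Comparisons Valid for Every Discount Factor.** Finally, we determine which pairs of methods can be compared with constant 1 for all $\alpha$.

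**Proposition 4.** *For distributions $p$ and $\tilde p$, the following are equivalent.*

1. *$\kappa_{\tilde p}\le\kappa_p$ on all discounted problems, for all $\alpha$.*
2. *The same holds on all positive problems with $n=8$ and $k=2$.*
3. *$\tilde g=(1-\lambda)g/(1-\lambda g)$ for some $\lambda\in[0,1)$.*

*Proof.* To see that 3 implies 1, apply Theorem 1 to the matrix $g(A)$ with geometric weights. The constant is $(1-\lambda)/(1-\lambda g(\alpha))\le1$. Clearly 1 implies 2.

Assume 2, and let $H=K_{\tilde p}/K_p$. By (3), $H(w,t)\to1$ as $t\uparrow1$, for every $w\in[0,1)$. Fix distinct $w,z\in(0,1)$. Apply Lemma 5 with $(w_1,w_2)=(0,w)$, $(z_1,z_2)=(t,z)$, $\alpha=t>\max\{w,z\}$ and

$$X_p=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Letting $t\uparrow1$, we find that

$$\frac1{\sqrt2}\begin{bmatrix}1&H(0,z)\\1&-H(w,z)\end{bmatrix}$$

has norm at most 1. Its first column is a unit vector, so its columns are orthogonal. Hence $H(w,z)=H(0,z)=\tilde g(z)/g(z)\le1$.

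Put $o=g/(1-g)$ and $\tilde o=\tilde g/(1-\tilde g)$. Equation (3) gives

$$1=\frac{H(w,z)}{H(0,z)}=\frac{1-\tilde o(w)/\tilde o(z)}{1-o(w)/o(z)}.$$

So $\tilde o=c\,o$ on $(0,1)$, where $0<c=\lim_{z\downarrow0}\tilde g(z)/g(z)\le1$. This is statement 3 with $\lambda=1-c$. $\square$

For example, passing from $m$ steps to any larger fixed number of steps strictly increases the exact amplification ratio on some reversible chain with eight states and two features.

### 3.2 General Linear Systems

Theorem 1 requires neither a Markov chain nor a contraction. Whenever the right side of (4) is less than 1, Lemma 1(b) also shows that the multistep equation has a unique solution.

For instance, let $\|A\|_\xi\le1.2$, $\kappa_0=0.1$ and $p_1=p_2=1/2$. Then $r<1.202$ and $K_p=(1+w+z)/(2+w)$. Writing this as $\frac{1+w}{2+w}+\frac{z}{2+w}$ and using (M1), we bound its norm by $(1+r+1.2)/(2-r)<4.3$. The multistep equation is therefore uniquely solvable, and its amplification ratio is below $1.11$.

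The proof of (4) does not use nonnegativity of the weights. It therefore also covers the Galerkin approximation of a preconditioned system $q(A)(I-A)x=q(A)b$, where $q$ is any real polynomial with $q(0)=1$ and no zero in $\mathbb D_r$. One takes $g(z)=1-(1-z)q(z)$.

## 4 Discussion

One number, obtained from the one-step matrices of Yu and Bertsekas, yields error bounds for all multistep methods on a discounted problem. We have found the best constant in this transfer for each method. Its behavior differs from that of the contraction modulus: it is sensitive to periodicity of the weights, and for $\alpha\ge1/3$ it is largest for the two-step method.

The results compare exact amplification ratios, each taken in the worst case over $b$. They do not order the errors for an individual $b$, and they do not account for simulation noise in the estimate of $\kappa_0$. The constants of Theorem 2 are the best possible in a linear inequality, and our examples approach them as $\kappa_0\to0$. We have not determined the largest value of $\kappa_p$ at a prescribed positive value of $\kappa_0$, nor the best constant between two arbitrary methods on nonreversible chains.

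## References

1. A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 71:605–702, 2016. arXiv:1611.01593.
2. P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *Proc. ICML*, 2023.
3. J. R. Angelos, C. C. Cowen, and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170:117–135, 1992.
4. B. Daley, M. White, and M. C. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. In *Proc. ICML*, 2024.
5. Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
6. E. Egerváry. On the contractive linear transformations of $n$-dimensional vector space. *Acta Sci. Math. (Szeged)*, 15:178–182, 1954.
7. M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Mat. Sbornik*, 20:431–495, 1947.
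8. B. Magajna. Variance of operators and derivations. arXiv:1302.1958, 2013.
9. W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
10. V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.
11. B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In *Proc. ICML*, 2010.
12. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Contr.*, 42:674–690, 1997.
13. H. Yu and D. P. Bertsekas. New error bounds for approximations from projected linear equations. In *Proc. European Workshop on Reinforcement Learning*, 2008.
14. H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Math. Oper. Res.*, 35:306–329, 2010.
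15. H. Yu, A. R. Mahmood, and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *J. Machine Learning Research*, 19, 2018.
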